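\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Spatial fairness in linear wireless networks with interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a saturated linear CSMA network without collisions, equal throughputs are obtained by making the activation rates a simple function of the number of neighbors. We remove the assumption that there are no collisions. The success of a transmission may depend on the set of active nodes in any way, provided that silencing an interferer or moving it outwards does no harm. This covers hidden nodes with perfect capture, and cumulative interference with path loss and fading. For equally spaced nodes with a common interference function, a monotone iteration yields rates that give all nodes exactly the same throughput, which is explicit and independent of the number of nodes $n$. The best of these throughputs is max-min optimal as $n\to\infty$. For interference of finite range, and under a nondegeneracy condition that holds for hidden nodes, we find the gap to the optimum with its exact constant. It is of order $n^{-2}$ or $n^{-4}$, depending on whether the interference has a preferred direction.
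\end{abstract}

\section{Introduction}

Under the CSMA protocol, a node postpones its transmissions for as long as it senses an active neighbor. This requires no coordination, but it makes the throughput of a node depend on its location, for two reasons. A node with many neighbors finds fewer opportunities to transmit, and a node with many interferers beyond its sensing range loses more of what it sends. Explicit fair activation rates are known for the first effect. In this paper we treat both effects together, for nodes on a line.

The unfairness caused by sensing was studied by Durvy {\em et al.}~\cite{DDT}, among others. Van de Ven {\em et al.}~\cite[Theorem~2]{VLDJ} considered $n$ saturated nodes on a line, each blocking $\beta$ nodes on either side. With $\gamma(i)$ the number of neighbors of node $i$, they proved that for every $\alpha>0$ the rates
\begin{equation}\label{eq:star}
\nu_i^*=\alpha(1+\alpha)^{\gamma(i)-\gamma(1)}
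\end{equation}
give all nodes the throughput $\alpha/(1+(\beta+1)\alpha)$. An earlier result for trees is due to Kelly~\cite{Kelly}. Van Houdt~\cite{VH} extended \eqref{eq:star} to arbitrary target throughputs on chordal conflict graphs; see also Swamy {\em et al.}~\cite{SBGJ}. All these results count every transmission as successful.

Less is known when transmissions can fail. Van de Ven, Janssen and Van Leeuwaarden~\cite{VJL} computed the throughput of a line with hidden nodes when all rates are equal. Jiang and Walrand~\cite{JW} observed that hidden nodes can make their adaptive algorithm miss a feasible target. Cumulative interference is considered in~\cite{SGJ}, but with a protocol that only enters states in which all transmissions succeed, and in~\cite{BS} for Aloha, which has no sensing.

We keep the protocol of~\cite{VLDJ}, and let a transmission succeed with a probability $\phi$ that depends on the positions of all other active nodes. We require only that an isolated transmission can succeed, and that $\phi$ does not decrease when an interferer is silenced or moved outwards. Our main result is that for every $n>\beta$ and $\alpha>0$ there are rates $\hat\nu_i\le\nu_i^*$ under which all nodes have exactly the throughput
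\begin{equation}\label{eq:Theta}
\Theta(\alpha)=\frac{\alpha}{1+(\beta+1)\alpha}\,\E\,\phi(W_\alpha).
\end{equation}
Here $W_\alpha$ is the two-sided renewal set through $0$ whose gaps equal $\beta+k$ with probability $\alpha(1+\alpha)^{-k}$, $k\ge1$. For $\phi\equiv1$ we recover the theorem of~\cite{VLDJ}, and with $h$ hidden nodes the expectation equals $(1+\alpha)^{-h}$.

We also prove a converse. The largest throughput $C_n$ that can be guaranteed to all nodes, by any rates, tends to $C=\sup_\alpha\Theta(\alpha)$. It follows that the rates \eqref{eq:star}, although no longer fair, are asymptotically max-min optimal once $\alpha$ is tuned. If $\phi$ has finite range and $\Theta$ has a unique, nondegenerate, interior maximum, we show that $C_n-C$ is asymptotic to an explicit multiple of $n^{-2}$ or of $n^{-4}$.

Throughputs are not monotone in the activation rates, because a node that becomes more aggressive silences some interferers and frees others. We therefore use the fractions of time that nodes are active as coordinates, by means of the inversion formula of~\cite{VH}. The key step is a coupling which shows that, in these coordinates, every node can only harm every other node. This brings the problem within reach of the monotone iterations known from power control, see Yates~\cite{Yates}. In general $\hat\nu$ is the limit of such an iteration and we have no closed form for it. Unlike~\cite{VH}, we treat linear networks only.

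Section~\ref{sec:model} describes the model, and Section~\ref{sec:unfair} shows how interference makes the rates \eqref{eq:star} unfair. The fair rates are constructed in Section~\ref{sec:fair}. Section~\ref{sec:max} deals with the maximal fair throughput, and Section~\ref{sec:concl} lists some open questions. The finite-size asymptotics are proved in the appendix.

\section{Model description}\label{sec:model}

Nodes $1,\dots,n$ are saturated and located at points $\xi_1<\dots<\xi_n$. Two nodes are {\em neighbors} if their distance is at most $\beta$. We write $N_j^-$ and $N_j^+$ for the sets of left and right neighbors of node $j$. An inactive node $i$ without active neighbors activates at rate $\nu_i\ge0$, and an active node deactivates at rate $1$. A state $\omega$ is a set of active nodes, no two of which are neighbors. The stationary distribution has the well-known product form
\[
\Prob(\omega)=Z^{-1}\prod_{i\in\omega}\nu_i .
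\]
We distinguish between the {\em airtime} $x_i$ and the {\em throughput} $\theta_i$ of node $i$,
\[
x_i=\sum_{\omega\ni i}\Prob(\omega),\qquad \theta_i=\sum_{\omega\ni i}\Prob(\omega)\,\phi_i(\omega).
\]
The {\em interference function} $\phi_i(\omega)\in[0,1]$ can be read as the data rate of node $i$ in state $\omega$. Since $\Prob(\omega)=\nu_i\Prob(\omega\setminus\{i\})$, it can also be read as the success probability of a transmission whose start leads to state $\omega$.

For states that contain $i$, write $\omega\preceq_i\omega'$ if $|\omega\cap I|\le|\omega'\cap I|$ for every interval of nodes $I\ni i$. Equivalently, on each side of $i$ and for each $k$, the $k$th active node is at least as close in $\omega'$ as in $\omega$, where a missing node is infinitely far away. Throughout we assume that
\begin{equation}\label{eq:A}
\phi_i(\{i\})>0,\qquad \phi_i(\omega)\ge\phi_i(\omega')\quad\text{whenever }\omega\preceq_i\omega'. \tag{A}
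\end{equation}

We call the network {\em regular} if $\xi_i=i$, $\beta$ is an integer with $0\le\beta\le n-1$, and $\phi_i(\omega)=\phi(\omega-i)$. Here $\phi$ is a fixed function, satisfying \eqref{eq:A}, of the finite states on $\mathbb Z$ that contain $0$. For infinite states we set $\phi(\omega)=\lim_{R\to\infty}\phi(\omega\cap[-R,R])$, which is a monotone limit. We say that $\phi$ has {\em range} $R$ if it depends only on $\omega\cap[-R,R]$. The letter $R$ always denotes an integer larger than $\beta$.

Besides the collision-free case $\phi\equiv1$, we have two examples in mind. In the {\em hidden-node model},
\begin{equation}\label{eq:hidden}
\phi(\omega)=\mathbf 1\big\{\omega\cap[-\beta-h_-,\,\beta+h_+]=\{0\}\big\},\qquad h:=h_-+h_+\ge1,
\end{equation}
with integers $h_\pm\ge0$. This includes the perfect-capture model of~\cite{VJL}, in which a packet sent to the right under interference range $\eta$ has $h_\pm=\max\{0,\eta\pm1-\beta\}$. Under {\em cumulative interference},
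\begin{equation}\label{eq:sinr}
\phi(\omega)=\E f\Big(\sum_{j\in\omega\setminus\{0\}}H_j\,\rho(|j-d|)\Big).
\end{equation}
Here the receiver is at offset $d$ with $|d|<\beta+1$, the path loss $\rho\ge0$ is nonincreasing, the fading gains $H_j\ge0$ are i.i.d., and $f$ is nonincreasing with values in $[0,1]$ and $f(0)>0$. Both a threshold on the signal-to-interference-plus-noise ratio and the normalized Shannon rate are of this form. To verify \eqref{eq:A}, attach the gains to the first, second, \dots\ active node on each side. Averages of interference functions again satisfy \eqref{eq:A}, so the receiver may be chosen at random.

We now express the throughputs in terms of the airtimes. Write $x(Q)=\sum_{j\in Q}x_j$, and let $\Gamma$ be the set of all $x\in[0,1)^n$ with $x(Q)<1$ for every set $Q$ of mutual neighbors. For $x\in\Gamma$ define
\begin{equation}\label{eq:pV}
p_j^+=\frac{x_j}{1-x(N_j^-)},\qquad p_j^-=\frac{x_j}{1-x(N_j^+)},\qquad
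V_i(x)=\frac{p_i^+}{1-p_i^+}\prod_{j\in N_i^+}\frac1{1-p_j^+}.
\end{equation}
The {\em scan from $i$} is the following random state. Node $i$ is active. The nodes $j=i+1,\dots,n$ are visited in turn, and a node that is not a neighbor of the last activated node becomes active with probability $p_j^+$. Independently, the same is done for $j=i-1,\dots,1$ with probabilities $p_j^-$. Let $s_i(x)$ be the mean of $\phi_i$ under the scan from $i$. This function is continuous and positive on $\Gamma$, and does not involve $x_i$.

The inversion formula in the next theorem is a case of~\cite[Theorem~4 and Proposition~1]{VH}. We include a proof because we need the scan.

\begin{theorem}\label{thm:rep}
The map from rates to airtimes is a bijection from $[0,\infty)^n$ onto $\Gamma$, with inverse $V$. Under the rates $V(x)$,
\begin{equation}\label{eq:rep}
\theta_i=x_i\,s_i(x),\qquad i=1,\dots,n.
\end{equation}
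\end{theorem}

\begin{proof}
Take $p\in[0,1)^n$. Visit $j=1,\dots,n$ in turn, and activate $j$ with probability $p_j$ if no node of $N_j^-$ is active. For a state $\omega$ the sets $\{i\}\cup N_i^+$, $i\in\omega$, are disjoint, so $\omega$ is produced with probability
\[
\prod_{j=1}^n(1-p_j)\ \prod_{i\in\omega}\nu_i,\qquad\text{where}\quad
\nu_i=\frac{p_i}{1-p_i}\prod_{j\in N_i^+}\frac1{1-p_j}.
\]
This is the stationary distribution for the rates $\nu$. Solving for $p_n,p_{n-1},\dots$ shows that every $\nu$ arises from exactly one $p$. The airtimes lie in $\Gamma$, since the empty state has positive probability. At most one node of $N_j^-$ is active, so $x_j=p_j(1-x(N_j^-))$, that is, $p=p^+$. Conversely, for $x\in\Gamma$ the choice $p=p^+$ has airtimes $x$, by induction on $j$. This proves the first claim.

Given that $i$ is active, the rest of the procedure is independent of its past and is the right half of the scan from $i$. The mirror image of the argument identifies the law of the left half, and \eqref{eq:rep} follows.
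\end{proof}

\section{Unfairness}\label{sec:unfair}

We first examine the rates \eqref{eq:star} in the presence of interference. Write
\[
a=a(\alpha)=\frac{\alpha}{1+(\beta+1)\alpha}.
\]

\begin{proposition}\label{pro:star}
In a regular network with the rates \eqref{eq:star}, all airtimes equal $a$, and
\begin{equation}\label{eq:starth}
\theta_i=a\;\E\,\phi\big(W_\alpha\cap[1-i,\,n-i]\big)\ \ge\ \Theta(\alpha),\qquad i=1,\dots,n.
\end{equation}
\end{proposition}

\begin{proof}
The first claim is the theorem of~\cite{VLDJ}, and it can be read off from \eqref{eq:pV}. For $x=(a,\dots,a)$, the factor $1/(1-p_j^+)$ equals $(1-(j-1)a)/(1-ja)$ for $j\le\beta+1$, and $1+\alpha$ for $j\ge\beta+1$. So $V_i=\alpha(1+\alpha)^{\min\{\beta,n-i\}}$ for $i>\beta$. For $i\le\beta$ the product telescopes to $\alpha(1+\alpha)^{\min\{i+\beta,n\}-\beta-1}$. In both cases $V_i=\nu_i^*$.

Every probability used in the scan from $i$ equals $a/(1-\beta a)=\alpha/(1+\alpha)$. The scan is therefore distributed as $(i+W_\alpha)\cap[1,n]$. This gives the equality in \eqref{eq:starth}, and \eqref{eq:A} gives the inequality.
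\end{proof}

In the hidden-node model, \eqref{eq:starth} reads $\theta_i=a(1+\alpha)^{-h(i)}$, where $h(i)$ counts the hidden nodes of $i$ that lie in $[1,n]$. In a long network one of the end nodes thus receives $(1+\alpha)^{\max\{h_-,h_+\}}$ times the throughput of a central node. Equal airtimes can therefore be arbitrarily unfair.

\section{Fairness}\label{sec:fair}

By Theorem~\ref{thm:rep}, a common throughput $\tau$ requires a solution $x\in\Gamma$ of the equations $x_is_i(x)=\tau$. If all interference comes from the right, then $s_i$ involves only $x_{i+1},\dots,x_n$ and the equations can be solved one at a time. For a single hidden node ($h_-=0$, $h_+=1$) we get
\[
x_i=\tau\,\frac{1-x_{i+1}-\dots-x_{i+\beta}}{1-x_{i+1}-\dots-x_{i+\beta+1}},\qquad i=n,\dots,1,
\]
with $x_j=0$ for $j>n$. The right-hand side is nondecreasing in each airtime. Two-sided interference destroys the recursive structure, but this monotonicity survives. Inequalities between vectors are meant componentwise.

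\begin{lemma}\label{lem:mono}
If $x\le x'$ in $\Gamma$, then $V(x)\le V(x')$ and $s_i(x)\ge s_i(x')$ for all $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:pV} we have $p_j^\pm(x)\le p_j^\pm(x')$, which gives the claim for $V$. Let $Y_1,\dots,Y_n$ be independent and uniform on $(0,1)$. The active nodes in the right half of the scan from $i$ can be generated as
\[
r_0=i,\qquad r_{k+1}=\min\{j:\ \xi_j>\xi_{r_k}+\beta,\ Y_j<p_j^+(x)\},
\]
where the sequence equals $\infty$ from the moment that no such $j$ exists. Define $r'_k$ from $x'$ with the same $Y_j$. Suppose that $r'_k\le r_k$ and $j=r_{k+1}<\infty$. Then $\xi_j>\xi_{r'_k}+\beta$ and $Y_j<p_j^+(x')$, so $r'_{k+1}\le r_{k+1}$. By induction $r_k'\le r_k$ for all $k$. The left halves are coupled in the same way. The two scans then satisfy $\omega\preceq_i\omega'$, and \eqref{eq:A} completes the proof.
\end{proof}

In general $\omega$ is not a subset of $\omega'$ in this coupling. It compares the active nodes by their rank, which is where the linear order is used. We first apply the lemma to arbitrary positions and targets.

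\begin{proposition}\label{pro:target}
Consider any linear network satisfying \eqref{eq:A}. Let $\tau\in[0,\infty)^n$, and suppose that some rate vector gives throughputs $\theta\ge\tau$. Then the iteration
\begin{equation}\label{eq:iter}
x^{(0)}=0,\qquad x_i^{(k+1)}=\tau_i/s_i(x^{(k)})
\end{equation}
increases to a limit $\hat x\in\Gamma$, and the rates $\hat\nu=V(\hat x)$ give $\theta=\tau$. Moreover, $\hat\nu\le\nu$ for every rate vector $\nu$ that gives $\theta\ge\tau$.
\end{proposition}

\begin{proof}
Let $x$ be the airtime vector of such a $\nu$. If $x^{(k)}\le x$, then $x^{(k)}\in\Gamma$, and Lemma~\ref{lem:mono} gives $x_i^{(k+1)}\le\tau_i/s_i(x)\le x_i$. So all iterates are defined and bounded by $x$. As $x^{(0)}\le x^{(1)}$, the lemma also shows that they are nondecreasing. The limit $\hat x\le x$ lies in $\Gamma$ and satisfies $\hat x_is_i(\hat x)=\tau_i$ by continuity. Finally $V(\hat x)\le V(x)=\nu$.
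\end{proof}

For regular networks we need a local form of Lemma~\ref{lem:mono}. For $0\le y\le1/(\beta+1)$, let $W$ be the scan of $\mathbb Z$ from $0$ with all probabilities equal to $y/(1-\beta y)$, and put
\[
S_R(y)=\E\,\phi(W\cap[-R,R]),\qquad S(y)=\E\,\phi(W).
\]
Each $S_R$ is continuous, and nonincreasing by the coupling above. Also $S_R\downarrow S$ as $R\to\infty$, and $\Theta(\alpha)=aS(a)$. Discarding the active nodes outside $[i-R,i+R]$ and using the same coupling, we obtain
\begin{equation}\label{eq:local}
s_i(x)\le S_R(y)\qquad\text{if } R<i\le n-R \text{ and } x_j\ge y \text{ for all } |j-i|\le R.
\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider a regular network satisfying \eqref{eq:A}, and let $\alpha>0$. The iteration \eqref{eq:iter} with $\tau_i=\Theta(\alpha)$ converges, and the rates $\hat\nu=V(\hat x)$ have the following properties.

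\noindent{\rm(i)} They satisfy $\hat\nu_i\le\nu_i^*$ and
\[
\theta_i=\frac{\alpha}{1+(\beta+1)\alpha}\,\E\,\phi(W_\alpha),\qquad i=1,\dots,n.
\]
If $\phi\equiv1$, then $\hat\nu=\nu^*$.

\noindent{\rm(ii)} Suppose that $\Theta(\alpha')<\Theta(\alpha)$ for all $0\le\alpha'<\alpha$. Then for every $\varepsilon>0$ there is a $d$, independent of $n$, such that $\hat\nu_i\ge(1-\varepsilon)\nu_i^*$ whenever $d<i\le n-d$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pro:star} the rates $\nu^*$ give $\theta\ge\tau$, so Proposition~\ref{pro:target} applies. If $\phi\equiv1$, the iteration stops after one step at $\hat x=(a,\dots,a)$. This proves (i).

For (ii), let $y_d$ be the infimum of $\hat x_i$ over all $n$ and all $d<i\le n-d$. The sequence $y_d$ is nondecreasing and has a limit $y\le a$. If $d+R<i\le n-d-R$, then \eqref{eq:local} gives $\Theta(\alpha)=\hat x_is_i(\hat x)\le\hat x_iS_R(y_d)$. Hence
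\[
\Theta(\alpha)\le y_{d+R}\,S_R(y_d).
\]
Letting first $d$ and then $R$ tend to infinity yields $\Theta(\alpha)\le yS(y)$. By the hypothesis this forces $y=a$. Away from the ends, $V_i$ is a fixed continuous function of $x_{i-\beta},\dots,x_{i+\beta}$, and (ii) follows.
\end{proof}

Every level $0<\tau<\sup\Theta$ is covered by part (ii). Indeed, $\Theta$ is a decreasing limit of continuous functions, so there is a smallest $\alpha$ with $\Theta(\alpha)\ge\tau$, and equality holds there because $S$ is nonincreasing. Thus the rates \eqref{eq:star} need a substantial correction only near the ends of the network, even when the interference has infinite range. If $\phi$ has range $R$, then each step of \eqref{eq:iter} uses only information from within distance $R$.

In Proposition~\ref{pro:target} it is not enough to assume that silencing an interferer does no harm. Take $n=4$, $\xi_i=i$, $\beta=1$, $\phi_1=\mathbf 1\{4\notin\omega\}$ and $\phi_2=\phi_3=\phi_4\equiv1$, so that $s_1=1-(1-p_3^+)p_4^+$. The airtimes $(\frac{18}{35},\frac25,\frac25,\frac25)$ give all nodes throughput $\frac25$. The smaller target $(\frac25,\frac25,\frac1{10},\frac25)$ cannot be met, since it forces $s_1=\frac{17}{27}$ and $x_1<\frac35$. Here node 3 shields node 1 from a more distant interferer, which \eqref{eq:A} excludes.

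\section{Maximal fair throughput}\label{sec:max}

In this section the network is regular. Define
\[
C_n=\sup_\nu\ \min_{1\le i\le n}\theta_i,\qquad C=\sup_{\alpha>0}\Theta(\alpha),\qquad C_{[R]}=\max_{0\le y\le1/(\beta+1)}yS_R(y).
\]
By Proposition~\ref{pro:target}, $C_n$ is also the supremum of the throughputs that can be shared exactly equally. One might hope to exceed $C$ by a fixed amount using rates that vary along the line, for instance periodically. In long networks this is impossible.

\begin{theorem}\label{thm:cap}
For a regular network satisfying \eqref{eq:A} and every $R>\beta$,
\[
C\le C_n\le C_{[R]}+\frac{2R}n .
\]
Moreover $C_{[R]}\to C$ as $R\to\infty$, and hence $C_n\to C$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:main}. Suppose that $\theta_i\ge\tau>0$ for all $i$. Let $l=\lfloor(n-1)/(2R)\rfloor$ and $y_k=\min\{x_i:kR<i\le n-kR\}$ for $k=0,\dots,l$. Applying \eqref{eq:local} at a node that attains $y_{k+1}$ gives
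\[
\tau\le y_{k+1}S_R(y_k)\le C_{[R]}\,y_{k+1}/y_k,\qquad 0\le k<l.
\]
We multiply these inequalities and use $y_0\ge\tau$ and $y_l\le1$ to get $\tau^{l+1}\le C_{[R]}^{\,l}$. The inequality of arithmetic and geometric means now gives $\tau\le C_{[R]}+1/(l+1)\le C_{[R]}+2R/n$.

Next, $C_{[R]}\ge C$ is nonincreasing in $R$. Let $y$ be a limit point of the corresponding maximizers. For each fixed $R'$ we have $\lim_RC_{[R]}\le yS_{R'}(y)$, and so $\lim_RC_{[R]}\le yS(y)\le C$. For $y=1/(\beta+1)$ the last step uses that $S$ is nonincreasing.
\end{proof}

For example, take \eqref{eq:sinr} with $f$ Lipschitz, $\E H_j<\infty$ and $\rho(r)=r^{-\delta}$, $\delta>1$. Then $C_{[R]}-C=O(R^{1-\delta})$, and $R\approx n^{1/\delta}$ gives $C_n-C=O(n^{1/\delta-1})$.

For finite range $R$ we can determine the gap precisely. Call $\Theta$ {\em nondegenerate} if it attains $C$ at a single point $\alpha_c\in(0,\infty)$, with $\Theta''(\alpha_c)<0$ and $\lim_{\alpha\to\infty}\Theta(\alpha)<C$. Put $a_c=a(\alpha_c)$. For a node with $R<i\le n-R$, define
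\[
w_j=-\frac{\partial\log s_i}{\partial\log x_{i+j}}\bigg|_{x=(a_c,\dots,a_c)},\qquad
\kappa=-\frac{{\rm d}^2\log\Theta}{{\rm d}(\log a)^2}\bigg|_{a=a_c}>0 .
\]
We have $w_0=0$, and $w_j\ge0$ by Lemma~\ref{lem:mono}. The condition $\Theta'(\alpha_c)=0$ says that $\sum_jw_j=1$. So $w$ is a probability distribution, which describes where the harm to a node comes from. Let $m=\sum_jjw_j$ and $v=\sum_jj^2w_j>0$. Finally, let
\begin{equation}\label{eq:Lambda}
\Lambda=\sup_{b\in\mathbb R}\Lambda(b),\qquad
\Lambda(b)=\int_{-\infty}^b\frac{2\,{\rm d}y}{\sqrt{2(b-y)+\frac23(b^3-y^3)}} .
\end{equation}
This constant is finite because $b^3-y^3\ge(b-y)^3/4$. Numerically, $\Lambda\approx7.3$.

\begin{theorem}\label{thm:size}
Consider regular networks satisfying \eqref{eq:A}, where $\phi$ has finite range and $\Theta$ is nondegenerate. As $n\to\infty$,
\[
\frac{C_n}{C}-1\ \sim\
\begin{cases}
\dfrac{2\pi^2m^2}{\kappa\,n^2}&\text{if }m\ne0,\\[3mm]
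\dfrac{\Lambda^4v^2}{2\kappa\,n^4}&\text{if }m=0.
\end{cases}
\]
\end{theorem}

Theorem~\ref{thm:size} is proved in Appendix~\ref{app}. By Proposition~\ref{pro:star}, it also bounds how much the worst node loses when the closed-form rates \eqref{eq:star} with $\alpha=\alpha_c$ are used in place of optimal rates. For hidden nodes everything is explicit.

\begin{corollary}\label{cor:hidden}
In the hidden-node model \eqref{eq:hidden},
\[
\Theta(\alpha)=\frac{\alpha}{(1+\alpha)^h(1+(\beta+1)\alpha)}
\]
is nondegenerate, and $\alpha_c$ is the positive root of $h(\beta+1)\alpha^2+(h-1)\alpha=1$. The gap $C_n-C$ is of exact order $n^{-2}$ if $h_-\ne h_+$, and $n^{-4}$ if $h_-=h_+$. For $h=1$,
\[
C_n=\frac1{(1+\sqrt{\beta+1})^2}+\frac{\pi^2\sqrt{\beta+1}}{4n^2}\,(1+o(1)).
\]
\end{corollary}

\begin{proof}
Write $B=\beta+1$. We have $\E\phi(W_\alpha)=(1+\alpha)^{-h}$, so $\Theta$ tends to $0$ at infinity. Since ${\rm d}\alpha/{\rm d}\log a=\alpha(1+B\alpha)$,
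\[
\frac{{\rm d}\log\Theta}{{\rm d}\log a}=1-\frac{h\alpha(1+B\alpha)}{1+\alpha}.
\]
This is strictly decreasing and vanishes at $\alpha_c$. Differentiating once more gives $\kappa=1+2B\alpha_c-1/h>0$.

A hidden node at offset $j>0$ contributes the factor $1-p_{i+j}^+$ to $s_i$. It therefore adds $\alpha_c$ to $w_j$, and $\alpha_c^2/(1+\alpha_c)$ to each of $w_{j-\beta},\dots,w_{j-1}$. Hidden nodes on the left contribute the mirror image, so $m=0$ exactly when $h_-=h_+$. For $h=1$ we find $\alpha_c=B^{-1/2}$, $C=(1+\sqrt B)^{-2}$, $\kappa=2\sqrt B$ and $|m|=(B+\sqrt B)/2$. Now apply Theorem~\ref{thm:size}.
\end{proof}

The expression for $\Theta$ in Corollary~\ref{cor:hidden} appears in~\cite[Proposition~3]{VJL}, as the limiting throughput of the central node when all rates equal $\alpha(1+\alpha)^\beta$. Our results show that every node of a finite network can have this throughput, and that its maximum cannot be improved in the limit by unequal rates. If packets go left or right with equal probability, $\phi$ is averaged with its mirror image. This leaves $C$ unchanged and makes $m=0$, so the gap is then always of order $n^{-4}$.

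\section{Conclusions and outlook}\label{sec:concl}

Exact fairness in saturated linear networks does not require the absence of collisions. In a regular network satisfying \eqref{eq:A}, interference multiplies the fair throughput of~\cite{VLDJ} by $\E\phi(W_\alpha)$, and the rates \eqref{eq:star} bound the least fair rates from above. Optimizing the single parameter $\alpha$ gives the limiting max-min throughput.

We have not determined the exact order of $C_n-C$ for interference of infinite range. We have also not treated packets that are lost entirely when an interferer starts during the transmission, since success then depends on a trajectory and not on one state. Finally, the coupling in Lemma~\ref{lem:mono} uses the order of the nodes on each side of a transmitter, and we do not know what should replace it for cumulative interference on trees or grids.

\appendix

\section{Proof of Theorem~\ref{thm:size}}\label{app}

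We compare the throughput equations with a differential equation for the airtime profile. For $m\ne0$ this is the equation for the slow passage near a tangent bifurcation~\cite{PM}. The limit in Step~4 follows the method of Barles and Souganidis~\cite{BaSo} for monotone schemes.

By reflection we may assume $m\ge0$. Set $q=1$ and $\Lambda_1=\pi$ if $m>0$, and $q=2$ and $\Lambda_2=\Lambda$ if $m=0$. For $\mu>0$ define
\[
\A\psi=\begin{cases}-m\psi'-\frac\kappa2\psi^2,&q=1,\\[1mm] -\frac v2\psi''-\frac\kappa2\psi^2,&q=2,\end{cases}
\qquad
T=T(\mu)=\begin{cases}\sqrt{\kappa\mu/2}\,/m,&q=1,\\[1mm] (2\kappa\mu)^{1/4}/\sqrt v,&q=2.\end{cases}
\]
The substitution
\begin{equation}\label{eq:scale}
\psi(t)=\sqrt{2\mu/\kappa}\;U(Tt)\qquad\text{gives}\qquad \A\psi=\mu\big(-U^{(q)}-U^2\big).
\end{equation}
Let $\lambda$ solve $T(\lambda)=\Lambda_q$. The theorem states that $n^{2q}(C_n/C-1)\to\lambda$. Below, $K$ denotes constants that depend only on $\beta$ and $\phi$.

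\paragraph{Step 1: expansion.}
Put $u_j=\log(x_j/a_c)$. For $R<i\le n-R$ we have $\theta_i/C-1=F(u_{i-R},\dots,u_{i+R})$ for a fixed function $F$, whose arguments we index by $-R,\dots,R$. Let $g(y)=F(y,\dots,y)$ and $\bar u=-\log((\beta+1)a_c)>0$. The throughput is $x_i$ times a polynomial in the $p_j^\pm$, and the denominators of the $p_j^\pm$ are at least $1/(\beta+1)$ at constant vectors with $y\le\bar u$. So $F$ extends smoothly to a neighborhood of these vectors.

By nondegeneracy, $g(0)=g'(0)=0$, $g''(0)=-\kappa$, and $g<0$ elsewhere on $(-\infty,\bar u]$. Hence there are $c_0,\delta>0$ such that $F$ is smooth near the constant vectors with $y\in J=[\log C,\bar u+\delta]$, and
\begin{equation}\label{eq:g}
g(y)\le-c_0y^2,\qquad y\in J.
\end{equation}
For a smooth function $z$ write $F_i[z]=F(z(i-R),\dots,z(i+R))$, and let $D_k$ be the maximum of $|z^{(k)}|$ on $[i-R,i+R]$. If $y=z(i)\in J$ and $D_1$ is below a fixed small constant, Taylor's formula gives
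\begin{equation}\label{eq:taylor}
F_i[z]=g(y)-m(y)z'(i)-\tfrac12v(y)z''(i)+O(D_1^2+D_3).
\end{equation}
Here $m(y)=-\sum_jj\,\partial_jF(y,\dots,y)$ and $v(y)=-\sum_jj^2\partial_jF(y,\dots,y)$ are smooth, with $m(0)=m$ and $v(0)=v$. In particular, for smooth $\psi$ and $z(s)=n^{-q}(\psi(s/n)+c)$,
\begin{equation}\label{eq:cons}
n^{2q}F_i[z]=\A(\psi+c)(i/n)+O(1/n),
\end{equation}
uniformly for bounded $c$ and for $i/n$ in a compact subset of the domain of $\psi$. For $q=2$ this uses $m(y)=O(y)$.

\paragraph{Step 2: lower bound.}
The equation $-U'=1+U^2$ has the solution $-\tan$ on an interval of length $\pi$. By conservation of energy, the solution of $-U''=1+U^2$ with maximum $b$ exists on an interval of length $\Lambda(b)$. If $0<\mu<\lambda$, then $T<\Lambda_q$, so by \eqref{eq:scale} there is a solution of $\A\psi=\mu$ on a neighborhood of $[0,1]$.

Take $u_j=z(j)$ with $z(s)=n^{-q}\psi(s/n)$. For large $n$ these airtimes lie in $\Gamma$. The absence of nodes outside $[1,n]$ only truncates the scans, so $\theta_i/C-1\ge F_i[z]$ for all $i=1,\dots,n$ by \eqref{eq:A}. Now \eqref{eq:cons} gives $\liminf n^{2q}(C_n/C-1)\ge\mu$, and we let $\mu\uparrow\lambda$.

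\paragraph{Step 3: a priori bounds.}
For the upper bound, fix $\mu>0$ and suppose that for infinitely many $n$ there are rates with $\theta_i/C-1\ge\mu n^{-2q}$ for all $i$. We must show that $T\le\Lambda_q$. Since $C\le x_i<1$, the corresponding $u_i$ are uniformly bounded.

Let $R<i\le n-R$. We say that $z$ {\em touches} $u$ at $i$ if $z(i)=u_i$ and $z(j)\le u_j$ for $|j-i|\le R$. By Lemma~\ref{lem:mono} this implies
\begin{equation}\label{eq:touch}
F_i[z]\ge\mu n^{-2q}>0 .
\end{equation}
One of $u_i,\dots,u_{i+\beta}$ is below $\bar u$, because $x\in\Gamma$. So $u_i\le\bar u+RD_1$, and $u_i\in J$ when $D_1$ is small.

Suppose that a parabola $z(s)=\text{const}-M(s-k)^2/L^2$ touches $u$ at $i$, where $0\le M\le\max_j|u_j|$, $|i-k|<L$, and $L\ge L_0$ for a large fixed integer $L_0\ge R$. Then $D_1\le4M/L$, $D_2=2M/L^2$ and $D_3=0$. From \eqref{eq:g}, \eqref{eq:taylor} and \eqref{eq:touch} we get $c_0u_i^2\le4|m(u_i)|M/L+KM/L^2$. Here $|m(u_i)|\le K$ for $q=1$, and $|m(u_i)|\le K|u_i|$ for $q=2$. Since $M$ is bounded, in both cases
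\begin{equation}\label{eq:par}
u_i^2\le KML^{-q}.
\end{equation}
We use this twice.

First let $M_L$ be the maximum of $0$ and the values $-u_j$, $L<j\le n-L$. If $M_{3L}>0$, let $k$ attain it, and let $i$ minimize $u_j+M_L(j-k)^2/L^2$ over $L<j\le n-L$. The minimum is at most $u_k<0$. Hence $|i-k|<L$ and $u_i\le-M_{3L}$, and a parabola with $M=M_L$ touches $u$ at $i$. By \eqref{eq:par},
\begin{equation}\label{eq:rec}
M_{3L}^2\le KM_LL^{-q}.
\end{equation}

Next fix a node $k_0$. For $[k_0-L,k_0+L]\subseteq[1,n]$, let $M'_L$ be the positive part of $\min_{|j-k_0|\le L}u_j$. If $M'_{3L}$ is defined and positive, let $k$ attain $M'_L$, and let $i$ minimize $u_j+M'_L(j-k)^2/L^2$ over $|j-k_0|\le3L$. The minimum is at most $M'_L$ and all these $u_j$ are positive, so $|i-k|<L$. A parabola with $M=M_L'$ thus touches $u$ at $i$, and $u_i\ge M'_{3L}$. So $M'$ also satisfies \eqref{eq:rec}.

By \eqref{eq:rec}, the numbers $b_l=L^qM_L$ with $L=3^lL_0$ obey $b_{l+1}^2\le9^qKb_l$, and hence $b_l\le\max\{b_0,9^qK\}$. The same holds for $M'$. Both $M_L$ and $M_L'$ are nonincreasing in $L$, so
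\begin{equation}\label{eq:apriori}
M_L\le KL^{-q},\qquad M'_L\le KL^{-q},\qquad L\ge L_0 .
\end{equation}

\paragraph{Step 4: passage to the limit.}
For $0<t<1$, let $\Psi(t)$ be the lower limit of $n^qu_j$ as $n\to\infty$ along our sequence and $j/n\to t$. This function is lower semicontinuous. By the first bound in \eqref{eq:apriori} it is locally bounded below, and by the second it is finite on a dense set.

Let $\psi$ be smooth, and suppose that $\Psi-\psi$ has a local minimum equal to $0$ at $t$. We claim that $\A\psi(t)\ge\mu$. Subtracting $(\cdot-t)^4$ from $\psi$, we may assume that the minimum is strict. Pass to a subsequence that realizes $\Psi(t)$. Let $i_n$ minimize $n^qu_j-\psi(j/n)$ for $j/n$ in a small closed neighborhood of $t$, and let $c_n$ be the minimum. Then $\limsup c_n\le0$. Every limit point $t'$ of $i_n/n$ therefore has $\Psi(t')\le\psi(t')$, so $i_n/n\to t$ and $c_n\to0$. For large $n$, the function $n^{-q}(\psi(\cdot/n)+c_n)$ touches $u$ at $i_n$. The claim follows from \eqref{eq:touch} and \eqref{eq:cons}.

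Rescale $\Psi$ as in \eqref{eq:scale} to a function $U$ on $(0,T)$. For smooth $\chi$ we then have
\begin{equation}\label{eq:visc}
-\chi^{(q)}(r)\ge1+U(r)^2\qquad\text{whenever $U-\chi$ has a finite local minimum at $r$.}
\end{equation}

\paragraph{Step 5: the length of the interval.}
Let $q=1$. Suppose that $s<t$ and $U(s)<U(t)$, and take $\chi(r)=\varepsilon\log(r-s/2)$. For small $\varepsilon>0$, the function $U-\chi$ attains a finite minimum over $(s/2,t]$ at an interior point. As $\chi'>0$, this contradicts \eqref{eq:visc}. So $U$ is nonincreasing, and therefore finite everywhere.

If $\arctan U(r)+r$ were not nonincreasing, the same argument would give a local minimum of $\arctan U(r)+r-\chi(r)$, say with value $c$ at $r_0$. Near $r_0$ the function $\tan(\chi(r)+c-r)$ would lie below $U$, with equality at $r_0$. Its derivative there exceeds $-(1+U(r_0)^2)$, again contradicting \eqref{eq:visc}. So $\arctan U(r)+r$ is nonincreasing on $(0,T)$, which gives $T\le\pi$.

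Let $q=2$. By \eqref{eq:visc}, an affine function that is at most $U$ at two points is at most $U$ between them. If $U$ were infinite at one point, it would thus be infinite on an interval, which is excluded. So $U$ is finite and concave, and $b=\sup U<\infty$. At almost every point $U$ has a second-order Taylor expansion, and testing \eqref{eq:visc} with parabolas gives $U''\le-(1+U^2)$ there. The singular part of the measure $U''$ is nonpositive, so this inequality also holds between measures.

It follows that the energy $\frac12(U')^2+U+\frac13U^3$ is nonincreasing on the interval where $U$ increases, and nondecreasing on the interval where $U$ decreases. One of these intervals may be empty. On each nonempty one, $U$ tends to $b$ at the end where the energy is smallest, so the energy is at least $b+\frac13b^3$. This means that
\[
|U'|\ge\sqrt{2(b-U)+\tfrac23(b^3-U^3)} .
\]
By \eqref{eq:Lambda}, each of the two intervals has length at most $\Lambda(b)/2$, and so $T\le\Lambda$.

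In both cases $\mu\le\lambda$. Hence $\limsup n^{2q}(C_n/C-1)\le\lambda$, which together with Step~2 proves the theorem. \qed

\end{document}
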